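# Sharp Convergence Rates for Nash Flows over Time with Tolls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Nash flows over time with one source, one sink, constant inflow, positive transit times and constant non-negative integer tolls. For inflow strictly below the minimum cut capacity, Graf, Ritter and Vargas Koch proved that the distance from the equilibrium queues to the set of steady states tends to zero. Their proof gives no rate. We show that this distance is $O(1/\varphi)$ at time $\varphi$, uniformly over the equilibria of an instance. The bound holds for every inflow rate, provided that above the minimum cut capacity the linear growth of the queues is subtracted. It is sharp: in one fixed network with inflow below the minimum cut capacity, every rate $o(1/\varphi)$ is violated by some equilibrium. Slow convergence requires a degeneracy of the steady-state linear program that we call resonance. Without it, for example when the optimal flow or the steady-state queue vector is unique, the queues of every equilibrium converge exponentially fast to a single steady state.

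## 1 Introduction

Nash flows over time describe selfish traffic as a fluid. Each arc has a transit time and a capacity, and excess inflow waits in a queue, as in Vickrey's bottleneck model [Vic69]. Every particle chooses a route that is best given the queues it will meet. With one source, one sink and no tolls, equilibria are assembled from static *thin flows* [KS11, CCL15]. Cominetti, Correa and Olver [CCO22] showed that the queues become constant in finite time if the inflow rate $u_0$ is at most the minimum cut capacity $\nu_C$. Olver, Sering and Vargas Koch [OSV26] showed that for any inflow rate they eventually become affine functions of time.

When arcs carry tolls, a particle minimizes travel time plus tolls, and it can pay to overtake others. Rosner, Schröder and Vargas Koch [RSV26] showed that equilibrium costs are then not unique and that a steady state need not be reached in finite time. They also computed steady states by linear programming.

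The closest work to ours is by Graf, Ritter and Vargas Koch [GRV26]. They measure time at the sink and prove, for $u_0<\nu_C$, that the waiting times $q(\varphi)$ satisfy $\operatorname{dist}(q(\varphi),Q^*)\to0$, where $Q^*$ is the set of steady-state queue vectors. Their argument passes to subsequences and is not quantitative. The examples of non-finite convergence in [RSV26] and [GRV26] both converge geometrically. We know of no earlier rate for general tolled networks.

**Our contributions.** We work in the model of [GRV26], so tolls are integers. Let $\mu$ be the vector of steady-state growth rates of the waiting times, which is zero if $u_0\le\nu_C$. Put $\operatorname{err}(\varphi)=\operatorname{dist}(q(\varphi)-\varphi\mu,\,Q^*)$.

- For every inflow rate and every equilibrium, $\operatorname{err}(\varphi)\le C/\varphi$, where $C$ depends only on the instance (Theorem 5.1).
- In a non-resonant instance, $q(\varphi)-\varphi\mu$ converges exponentially fast to one point of $Q^*$ (Theorem 6.2). This covers generic transit times and all instances with $|Q^*|=1$.
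- There is an instance with $u_0<\nu_C$ in which $1/\varphi$ cannot be replaced by any function that is $o(1/\varphi)$, even if $C$ may depend on the equilibrium (Theorem 6.5).

**Main challenges and techniques.** We start from the potential of [CCO22] with the delay correction of [GRV26]. We rescale it by the steady-state slopes of [OSV26, RSV26], so that it applies to all inflow rates. A linear programming error bound then gives an inequality of Łojasiewicz type, and the potential gap decays like $1/\varphi$. Since the potential dissipates quadratically, this alone yields only $\operatorname{err}(\varphi)=O(\varphi^{-1/2})$.

The main new step is a maximum principle on a network that is expanded along tolls, in the way that the time-expanded networks of [FF58] are expanded along transit times. It shows that a late deviation of size $\delta\gg1/\varphi$ in a label derivative forces dissipation of order $\delta$ rather than $\delta^2$. As in [CCO22], we use that the capacity imbalance of a cut takes only finitely many values. Here the cuts have unbounded size, so this needs an additional argument.

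For the lower bound we use pairs of parallel arcs that trade toll against time, as does the non-uniqueness example of [RSV26]. Four such pairs, coupled through a tolled bypass, sustain an oscillation of amplitude about $1/k$ for $k$ periods. The number $k$ can be chosen freely, and these oscillations can be superposed.

**Paper organization.** Sections 2 and 3 describe the model and its steady states. Section 4 analyzes the potential. Section 5 proves the general rate, and Section 6 treats exponential and slow convergence. The appendices contain a verification lemma and the slow instance.

## 2 Model

An instance consists of a digraph $G=(V,E)$, a source $s$, a sink $t$ and an inflow rate $u_0>0$. Every arc has a transit time $\tau_e>0$, a capacity $\nu_e>0$ and a toll $p_e\in\mathbb N_0$. Rational tolls reduce to this case by rescaling time. We assume that every node is reachable from $s$ and can reach $t$, and that no arc leaves $t$. Put $\hat p=1+\sum_ep_e$. Distances refer to the maximum norm.

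A flow over time has inflow and outflow rates $f_e^\pm\ge0$, supported on $[0,\infty)$, with integrals $F_e^\pm$. The queue on $e$ has volume $Z_e(\xi)=F_e^+(\xi)-F_e^-(\xi+\tau_e)$. The flow is *feasible* if, almost everywhere:

- flow is conserved at all nodes except $t$, with $u_0$ entering at $s$ from time $0$ on;
- $f_e^-(\xi+\tau_e)$ equals $\nu_e$ if $Z_e(\xi)>0$, and $\min\{f_e^+(\xi),\nu_e\}$ otherwise.

A particle entering $e$ at time $\xi$ leaves it at $T_e(\xi)=\xi+\tau_e+Z_e(\xi)/\nu_e$. Let $\tilde c_v(\xi)$ be the least value of arrival time plus tolls over all $v$–$t$ paths started at time $\xi$. A feasible flow is a *tolled dynamic equilibrium*, or just an *equilibrium*, if for every arc $e=vw$ and almost every $\xi$,
$$f_e^+(\xi)>0\implies \tilde c_v(\xi)=p_e+\tilde c_w(T_e(\xi)).$$

Positive constants $c,C$ may change from line to line. They depend on the instance but never on the equilibrium. A time is *late* if it exceeds such a constant, which we increase finitely often.

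## 3 Thin Flows and Steady States

Following [GRV26], let $r_v(\varphi)=\max\{\xi:\tilde c_v(\xi)\le\varphi\}$, and call $\varphi$ the *sink time*. For $e=vw$ define
$$x_e(\varphi)=F_e^+(r_v(\varphi)),\qquad q_e(\varphi)=\frac{Z_e(r_v(\varphi))}{\nu_e},\qquad \sigma_e(\varphi)=r_w(\varphi-p_e)-r_v(\varphi)-\tau_e .$$

**Proposition 3.1** ([GRV26, Lemmas 3.2, 3.3, 3.9 and Corollaries 3.4, 3.5, 3.8]). *For any $u_0$, every equilibrium satisfies $q_e=\sigma_e^+$ and the following.*

- **(E1)** *$r_t(\varphi)=\varphi$. All $r_v$ and $x_e$ are Lipschitz, and $c\le r_v'\le C$ almost everywhere.*
- **(E2)** *For each $\varphi$, every $v\ne t$ has an outgoing arc with $\sigma_e(\varphi)\ge0$.*
- **(E3)** *Almost everywhere, $0\le x_e'(\varphi)\le\nu_er_w'(\varphi-p_e)$. The lower bound is attained if $\sigma_e(\varphi)<0$, and the upper bound if $\sigma_e(\varphi)>0$.*
- **(E4)** *For $v\neq t$, $\ \sum_{e\in\delta^+(v)}x_e(\varphi)=\sum_{e\in\delta^-(v)}x_e(\varphi+p_e)+\mathbf 1_{v=s}\,u_0\,r_s(\varphi)^+$.*

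Starting at a node and a sink time, we can repeatedly take an arc from (E2) and reduce the sink time by its toll. The label strictly increases in each step while the sink time does not increase. So no node repeats, and we reach $t$. We call the result an *active path*.

The following converse is proved in Appendix A.

**Lemma 3.2.** *Let $r$ and $x$ satisfy (E1)–(E4), and let $x(\varphi)=0$ for all sufficiently negative $\varphi$. Then $r$ and $x$ belong to an equilibrium.*

We next recall the steady-state program of [OSV26, RSV26], normalized at the sink. Given $\lambda\in\mathbb R_{>0}^V$ with $\lambda_t=1$, divide the arcs $e=vw$ into $E^+$, $E^0$ and $E^-$ according to the sign of $\lambda_w-\lambda_v$. Put
$$\bar u=\lambda_su_0,\qquad\bar\nu_e=\lambda_w\nu_e,\qquad\gamma_e=p_e+\tau_e/\lambda_w,\qquad \mu_e=(\lambda_w-\lambda_v)^+ .$$
The program is
$$\min\Big\{\sum_e\gamma_ey_e:\ y\text{ is an $s$–$t$ flow of value }\bar u,\ \ 0\le y\le\bar\nu,\ \ y=\bar\nu\text{ on }E^+,\ \ y=0\text{ on }E^-\Big\}.\tag{P}$$

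**Lemma 3.3** (cf. [RSV26, Lemma 7]). *One can choose $\lambda$, independently of transit times and tolls, so that (P) is feasible and every node has a path to $t$ in $E^0\cup E^+$.*

*Proof.* A thin flow without resetting exists on all of $G$ [RSV26, Theorem 4 and Lemma 5]. After scaling, it consists of labels $\ell>0$ with $\ell_t=1$ and a flow $y$ that is feasible for (P) with $\ell$ in place of $\lambda$. Labels are constant on flow-carrying cycles, so we may cancel these cycles.

Let $\lambda_v=\max_P\min_{w\in P}\ell_w$, taken over all $v$–$t$ paths $P$. Nodes carrying flow keep their labels. An arc $vw$ without flow has $\ell_v\ge\ell_w$, hence $\lambda_v\ge\lambda_w$. Thus $y$ stays feasible. On a maximizing path from $v$ we have $\lambda\geq\lambda_v$. Follow it until $\lambda$ first increases or $t$ is reached, and repeat. ∎

Fix such a $\lambda$, taking $\lambda\equiv1$ if $u_0\le\nu_C$. For $d\in\mathbb R^V$ with $d_t=0$ and $e=vw\in E^0$, let $\rho_e[d]=d_v-d_w-\gamma_e$. By strict complementarity [GT56], we can fix an optimal solution $y^*$ of (P) and optimal node potentials $\bar d$ such that, on $E^0$,
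$$0<y_e^*<\bar\nu_e\iff\rho_e[\bar d]=0 .$$
Call these arcs *free*, and let $F$ be their set. They are exactly the arcs that lie strictly between their bounds in some optimal flow. Define
$$W(d)=\sum_{e\in E^0}\big(\bar\nu_e\,\rho_e[d]^+-y_e^*\rho_e[d]\big)\ge0 .$$

The set of optimal potentials is $D^*=\{d:W(d)=0\}$. It is described by the inequalities $\rho_e[d]\le0$ if $y_e^*<\bar\nu_e$, and $\rho_e[d]\ge0$ if $y_e^*>0$. Hoffman's theorem [Hof52] bounds the distance to a non-empty polyhedron by a constant times the largest violation of its inequalities. Hence
$$\operatorname{dist}(d,D^*)\le C\,W(d).\tag{1}$$

For $d\in D^*$, the steady-state labels $\lambda_v(\varphi-d_v)$ give the waiting times $\varphi\mu+q^d$ for large $\varphi$, where
$$q_e^d=\begin{cases}\lambda_vd_v-\lambda_w(d_w+\gamma_e)&e\in E^+,\\ \lambda_w\,\rho_e[d]^+&e\in E^0,\\0&e\in E^-.\end{cases}$$
We set
$$Q^*=\{q^d:d\in D^*\},\qquad \operatorname{err}(\varphi)=\operatorname{dist}(q(\varphi)-\varphi\mu,\,Q^*).$$
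For $u_0<\nu_C$, this is the quantity that tends to zero by the main theorem of [GRV26].

## 4 The Potential Function

Fix an equilibrium and let $\varphi_0=r_s^{-1}(0)$. The labels at sink time $0$ are those of the empty network, so $0\le\varphi_0\le C$ by (E1). For nodes $v$ and arcs $e=vw$, define
$$d_v(\varphi)=\varphi-\frac{r_v(\varphi)}{\lambda_v},\qquad a_v=1-d_v',\qquad b=\max_v|a_v-1|,$$
$$a_e(\varphi)=a_w(\varphi-p_e),\qquad y_e=\frac{x_e'}{a_e},\qquad g_e=y_e-y_e^*,\qquad\rho_e=\frac{\sigma_e}{\lambda_w}.$$

By (E3), after a change on a null set, $0\le y_e\le\bar\nu_e$, with $y_e=0$ where $\rho_e<0$ and $y_e=\bar\nu_e$ where $\rho_e>0$. Also $\rho_e'=a_e-(\lambda_v/\lambda_w)a_v$. On $E^0$ we have $\rho_e(\varphi)=d_v(\varphi)-d_w(\varphi-p_e)-\gamma_e$. We repeatedly use that the derivative of a Lipschitz function vanishes almost everywhere on each of its level sets.

We allow each node its own clock shift. For $\pi\in\mathbb Z^V$ with $\|\pi\|_\infty\le\hat p$, let
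$$\Gamma^\pi(\varphi)=\sum_{e=vw}\big(\bar\nu_e\rho_e^+-y_e^*\rho_e\big)(\varphi+\pi_v)+\sum_{e=vw}\int_{\varphi+\pi_v}^{\varphi+\pi_w+p_e}\big(y_ea_e\log a_e-y_e^*(a_e-1)\big),\tag{2}$$
and write $\Gamma=\Gamma^0$. For $\lambda\equiv1$, $\Gamma$ is a constant minus the potential of [GRV26]. Non-zero shifts are needed only in Section 6.

Let $\mathrm{KL}(\alpha,\beta)=\alpha\log(\alpha/\beta)-\alpha+\beta$. On the range of the $a_v$, this is comparable to $(\alpha-\beta)^2$. Put
$$H_e=y_e\,\mathrm{KL}(a_e,a_v)+|g_e|\,\Big|1-\frac{\lambda_v}{\lambda_w}\Big|\,a_v,\qquad H_s=\bar u\,\mathrm{KL}(a_s,1),\qquad H=H_s+\sum_eH_e .$$

**Lemma 4.1.** *For almost all $\varphi\ge\varphi_0-\pi_s$,*
$$(\Gamma^\pi)'(\varphi)=-H_s(\varphi+\pi_s)-\sum_{e=vw}H_e(\varphi+\pi_v).$$
*In particular, $|\Gamma|\le C$ on $[\varphi_0,\infty)$ and $\int_{\varphi_0}^\infty H\le C$.*

*Proof.* Evaluate quantities belonging to $v$, or to an arc leaving $v$, at $\varphi+\pi_v$. Almost everywhere $(\bar\nu_e\rho_e^+)'=y_e\rho_e'$. Moreover, $g_e\le0$ on $E^+$ and $g_e\ge0$ on $E^-$. So the first sum in (2) has derivative
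$$\sum_eg_e\rho_e'=\sum_e g_e(a_e-a_v)-\sum_e|g_e|\,|1-\lambda_v/\lambda_w|\,a_v .$$

Group the contributions of the upper integration limits by the head of the arc. By (E4), conservation of $y^*$ and $a_t=1$, they add up to
$$\sum_e\big(y_ea_e\log a_v-y_e^*(a_v-1)\big)-\bar u\,\mathrm{KL}(a_s,1).$$
The lower limits contribute $-\sum_e(y_ea_e\log a_e-y_e^*(a_e-1))$. Adding the three expressions proves the formula.

The first sum in (2) is non-negative, the second is bounded, and $\Gamma(\varphi_0)\le C$. This gives the remaining claims. ∎

**Lemma 4.2.** *At late times, $\rho_e>0$ on $E^+$ and $\rho_e<0$ on $E^-$. Moreover, for almost all late $\varphi$,*
$$b(\varphi)^2\le C\sum_{j=0}^{\hat p}H(\varphi-j).\tag{3}$$

*Proof.* Almost everywhere, $|a_e-a_v|\le C\sqrt H$ holds in each of three cases:

- $\rho_e>0$, because then $y_e=\bar\nu_e$;
- $e\in E^0$ and $\rho_e=0$, because then $a_e=a_v$;
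- $e\in E^+$, because either $y_e\ge\bar\nu_e/2$ or $H_e\ge c$.

The only other arcs on active paths have $e\in E^-$ and $\rho_e=0$, and there $a_v<a_e$. Following an active path gives $a_v(\varphi)-1\le C\sum_{j=0}^{\hat p}\sqrt{H(\varphi-j)}$. By Cauchy–Schwarz, $\int_{\varphi_0}^\varphi\sqrt H\le C\sqrt\varphi$. Hence $d_v(\varphi)\ge-C\sqrt\varphi$ at late times.

For an upper bound, integrate $a_e-a_v$ if $e\in E^+$, and $(\rho_e^+)'$ if $e\in E^0$. Both give $d_v(\varphi)-d_w(\varphi-p_e)\le C\sqrt\varphi$. The paths from Lemma 3.3 now yield $d_v(\varphi)\le C\sqrt\varphi$.

Thus $\sigma_e(\varphi)=(\lambda_w-\lambda_v)\varphi+O(\sqrt\varphi)$, which proves the first claim. Late active paths therefore avoid $E^-$, and (3) follows. ∎

In particular, at late times the arcs outside $E^0$ have $g_e=0$ and contribute nothing to the first sum in (2). Write $\omega_L(\varphi)=\int_{\varphi-L}^{\varphi+L}b$.

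**Lemma 4.3.** *There is a constant $L$ such that, for late $\varphi$,*
$$W(d(\varphi))+\operatorname{dist}(d(\varphi),D^*)+\operatorname{err}(\varphi)+|\Gamma(\varphi)|\le C\,\omega_L(\varphi).$$

*Proof.* Let $L=h+\hat p$, with $h\ge1$ to be chosen. Write $\omega=\omega_L(\varphi)$ and $d=d(\varphi)$. For $e\in E^0$ we have $|\rho_e-\rho_e[d]|\le2\omega$ on $[\varphi,\varphi+h]$. The integrands in (2) are $O(|a_e-1|)$. Hence
$$|\Gamma(\varphi)-W(d)|\le C\omega,\qquad\operatorname{err}(\varphi)\le C\big(\operatorname{dist}(d,D^*)+\omega\big).$$
By (1), it suffices to prove $W(d)\le C\omega$. If $\omega\ge1$, this follows from $\Gamma\le C$.

Suppose $\omega<1$. Add to the constraints of (P) the equations $y_e=\bar\nu_e$ for arcs with $\rho_e[d]>2\omega$, and $y_e=0$ for arcs with $\rho_e[d]<-2\omega$. By (E3), (E4) and the Lipschitz bound on $x$, the average $(x(\varphi+h)-x(\varphi))/h$ satisfies this system up to an error $C/h$, with $C$ independent of $h$.

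Only finitely many systems can arise. By Farkas' lemma, an infeasible one remains infeasible under a small enough relaxation. So for a large constant $h$, our system has an exact solution $y$.

The difference $y-y^*$ is a circulation on $E^0$, and $y^*$ is optimal. Thus $\sum_{E^0}(y_e-y_e^*)\rho_e[d]=-\sum_e\gamma_e(y_e-y_e^*)\le0$, and
$$W(d)\le\sum_{e\in E^0}\big(\bar\nu_e\rho_e[d]^+-y_e\rho_e[d]\big)\le C\omega.\qquad∎$$

**Corollary 4.4.** *Every $\Gamma^\pi$ tends to $0$. For late $\varphi$,*
$$0\le\Gamma(\varphi)\le C/\varphi\qquad\text{and}\qquad\int_\varphi^\infty b^2\le C\,\Gamma(\varphi-\hat p)\le C/\varphi .$$

*Proof.* By (3), $b^2$ is integrable at infinity, so $\omega_{L'}\to0$ for each fixed $L'$. Lemma 4.3 gives $W(d(\varphi))\to0$. Since $|\Gamma^\pi(\varphi)-W(d(\varphi))|\le C\omega_{3\hat p}(\varphi)$, also $\Gamma^\pi\to0$. By monotonicity, $\Gamma\ge0$.

With $L'=L+\hat p$, Lemma 4.3, Cauchy–Schwarz and (3) give
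$$\Gamma(\varphi+L')^2\le C\big(\Gamma(\varphi-L')-\Gamma(\varphi+L')\big).$$
Let $\Gamma_n$ be the values at late times spaced $2L'$ apart. While they are positive, $1/\Gamma_{n+1}-1/\Gamma_n\ge c$. If $\Gamma_{n+1}\ge\Gamma_n/2$, this follows from the displayed inequality, and otherwise it follows from $\Gamma_n\le C$. Hence $\Gamma(\varphi)\le C/\varphi$. Integrating (3) finishes the proof. ∎

## 5 The Rate of Convergence to $Q^*$

**Theorem 5.1.** *For every instance, with any inflow rate, there is a constant $C$ such that every equilibrium satisfies*
$$\operatorname{err}(\varphi)+\int_\varphi^{\varphi+1}\|q'-\mu\|_\infty\le\frac C\varphi\qquad\text{for all }\varphi\ge1.$$
*In particular, if $u_0\le\nu_C$, then $\operatorname{dist}(q(\varphi),Q^*)\le C/\varphi$.*

Since tolls are integers, (E3) and (E4) couple only times that differ by an integer. Fix a late $\varphi$ outside a suitable null set. The *unrolled network* has a node $(v,k)$ for each $v\in V$ and each *level* $k\in\mathbb Z$. For $e=vw$, it has an arc $(e,k)$ from $(v,k)$ to $(w,k-p_e)$. Nodes and arcs with index $k$ carry the values of our functions at time $\varphi+k$. We only use levels at which this time is late, and we write $b_k=b(\varphi+k)$.

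The levels of the two ends of an arc differ by less than $\hat p$. At most $2\hat p$ arcs have exactly one end in a given interval of levels. Call an arc *tight* if $\rho_e=0$ on it, and let $\operatorname{out}(S)$ be the net outflow of $g$ from a finite node set $S$. We use three facts.

**(U1)** If $S$ contains no copy of $t$, then
$$\operatorname{out}(S)=\sum_{(v,k)\in S}\ \sum_{e\in\delta^+(v)}\Big(y_e\Big(1-\frac{a_e}{a_v}\Big)\Big)(\varphi+k).$$
To see this, differentiate (E4), divide by $a_v$, and subtract the conservation equation of $y^*$. In particular, if $S$ lies in levels $k_-,\dots,k_+$, then $|\operatorname{out}(S)|\le C\sum_{k=k_--\hat p}^{k_+}b_k$.

**(U2)** Tight arcs are copies of arcs in $E^0$, and $a$ agrees at their two ends.

**(U3)** Let $d^*\in D^*$ and $z=d-d^*$. Then $g_e\cdot(z_{\rm tail}-z_{\rm head})\ge0$ on every arc. Indeed, on $E^0$ the difference equals $\rho_e-\rho_e[d^*]$. If it is positive, then $y_e=\bar\nu_e$ or $y_e^*=0$. The negative case is symmetric.

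**Lemma 5.2.** *There is $\varepsilon_0>0$ with the following property. Suppose that $d$ stays within $\varepsilon_0$ of one point of $D^*$ on a late interval $J$. Let $A$ be the set of arcs with $\rho_e(\psi)=0$ or $g_e(\psi)\ne0$ for some $\psi$ with $[\psi-\hat p,\psi]\subseteq J$. Then some $d^*\in D^*$ has $\rho_e[d^*]=0$ for all $e\in A$.*

*Proof.* We have $A\subseteq E^0$. Let $d^\circ$ be the given point. If $|\rho_e[d^\circ]|>2\varepsilon_0$, then $\rho_e(\psi)$ has the same strict sign, and so $g_e(\psi)=0$. Hence $d^\circ$ solves the system "$d\in D^*$ and $\rho_e[d]=0$ on $A$" up to an error $2\varepsilon_0$. There are finitely many such systems, so Farkas' lemma gives an exact solution if $\varepsilon_0$ is small. ∎

**Lemma 5.3 (Maximum principle).** *There is $\eta\in(0,1]$ with the following property. Let $k_-\le k_+$ be integers and $I=[k_--\hat p,\,k_++\hat p]$. Suppose that Lemma 5.2 applies to $J=\varphi+I$ and that $\sum_{k\in I}b_k\le\eta$. Then $\max_{k\in I}b_k$ is attained outside $[k_-,k_+]$.*

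*Proof.* Call the nodes in levels $k_-,\dots,k_+$ the *core*. Suppose that the maximum $\delta$ is attained only in these levels. Then $\delta>0$, and some core node has $a=a^*$ with $|a^*-1|=\delta$. Every neighbor of a core node has its level in $I$. If such a neighbor has $a=a^*$, it therefore lies in the core.

*Step 1: a set with small non-zero outflow.* Follow an active path from the chosen node. Since $a_t=1$, there is a first arc $e_0$ whose head has $a\neq a^*$. By (U2) it is not tight, so it has $\rho>0$ and $y=\bar\nu$.

Let $S$ be the component of the tail of $e_0$ in the undirected graph of tight arcs. Then $a=a^*$ on $S$, so $S$ lies in the core and contains no copy of $t$. Since $a^*$ is an extreme value on $I$, all terms in (U1) have the same sign. The term of $e_0$ is non-zero. Thus
$$0<|\operatorname{out}(S)|\le C\eta.\tag{4}$$

*Step 2: the outflow has finitely many possible values.* Take $d^*$ from Lemma 5.2 and put $z=d-d^*$. Then $z$ has a constant value $z_S$ on $S$. Consider two partitions of the core: into $\{z>z_S\}$ and the rest, and into $\{z\ge z_S\}$ and the rest.

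All copies of $t$ have $z=0$. So in each partition one side contains none of them, and its net outflow is $O(\eta)$ by (U1). By (U3), all arcs between the two sides contribute to this outflow with the same sign. The at most $2\hat p$ arcs with exactly one end in the core contribute $O(1)$. Hence $\sum|g_e|\le C$ over the arcs between the two sides, regardless of the length of $I$.

An arc with exactly one end in $S$ is not tight, so $g_e\in\{-y_e^*,\,\bar\nu_e-y_e^*\}$. If $g_e\neq0$, then $|g_e|\ge c$ and $\rho_e[d^*]=0\ne\rho_e$. The arc then has different values of $z$ at its ends, so it crosses one of the two partitions or has an end outside the core. There are therefore at most $C$ such arcs.

It follows that $\operatorname{out}(S)$ lies in a finite set depending only on the instance. For small $\eta$, this contradicts (4). ∎

**Lemma 5.4.** *For almost all late $\varphi$,*
$$b(\varphi)\le\frac C\varphi+C\sum_{|k|\le\varphi/2}b(\varphi+k)^2 .$$

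*Proof.* Corollary 4.4 and Cauchy–Schwarz give $\omega_L(\varphi)\le C/\sqrt\varphi$ and $\int_{(1-\theta)\varphi}^{(1+\theta)\varphi}b\le C\sqrt\theta$ for $\theta\le\frac12$. By Lemma 4.3, we can fix $\theta\in(0,\frac12]$ so that Lemma 5.2 applies to $[(1-\theta)\varphi,(1+\theta)\varphi]$ for all late $\varphi$.

Let $\delta=b(\varphi)>0$ and $n=\lfloor\eta/\delta\rfloor+1$. Since $b$ is bounded, $n\le C/\delta$. If $n\hat p>\theta\varphi$, then $\delta\le C/\varphi$.

Otherwise we claim that $\sum_{|k|\le n\hat p}b_k>\eta$. Suppose not, and split the levels $1,\dots,n\hat p$ into $n$ blocks of $\hat p$ consecutive levels. Since $n\delta>\eta$, one block has $b_k<\delta$ throughout. The same holds for the negative levels. Level $0$ lies between these two blocks and has $b_0=\delta$, contradicting Lemma 5.3.

Cauchy–Schwarz now gives $\sum_{|k|\le n\hat p}b_k^2\ge\eta^2/(2n\hat p+1)\ge c\,\delta$. ∎

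*Proof of Theorem 5.1.* Integrate Lemma 5.4 over $[\varphi-L,\varphi+L]$ and apply Corollary 4.4:
$$\omega_L(\varphi)\le\frac C\varphi+C\int_{(\varphi-L)/2}^\infty b^2\le\frac C\varphi .$$
Lemma 4.3 now bounds $\operatorname{err}(\varphi)$. By Lemma 4.2, $|q_e'(\psi)-\mu_e|\le C(b(\psi)+b(\psi-p_e))$ for almost all late $\psi$, which bounds the integral. The remaining bounded range of times is covered by (E1). ∎

## 6 Exponential and Slow Convergence

**Definition 6.1.** An instance is *resonant* if some component of the undirected graph $(V,F)$ that does not contain $t$ has a cycle with non-zero toll sum. Here, tolls of arcs traversed backwards count negatively.

Resonance forces non-uniqueness in both the primal and the dual. Flow can be pushed around a free cycle at no cost, so (P) has several optima. For fixed capacities, tolls and inflow, this happens only for transit times in a finite union of hyperplanes.

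For the dual, note that $y^*$ is acyclic, since a flow-carrying cycle would lie in $E^0$ and have positive cost. So some saturated arc leaves the component in question. Adding a small constant to $\bar d$ on the component keeps it in $D^*$ and changes $q^d$ on that arc. Hence $|Q^*|>1$.

**Theorem 6.2.** *For every non-resonant instance, with any inflow rate, there are $c,C>0$ such that for each equilibrium some $q^*\in Q^*$ satisfies*
$$\|q(\varphi)-\varphi\mu-q^*\|_\infty\le\int_\varphi^\infty\|q'-\mu\|_\infty\le Ce^{-c\varphi}\qquad\text{for all }\varphi\ge0.$$
*This applies in particular if (P) has a unique optimum or if $|Q^*|=1$.*

The example of [GRV26, Appendix B] has a unique optimal flow, and one of its queues grows at a rate of order $3^{-\varphi}$. So the exponential form cannot be improved.

For the proof, assume non-resonance and let $K_t$ be the component of $t$ in $(V,F)$. We can choose integers $\pi_v$ with $|\pi_v|\le\hat p$ such that $\pi_v-\pi_w=p_e$ for all free arcs $e=vw$ outside $K_t$. For a component $K\ne K_t$ and $k\in\mathbb Z$, call $\{(v,k+\pi_v):v\in K\}$ a *cell*. In the unrolled network, a cell is connected by free arcs, and no free arc enters or leaves it.

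Put $B_m(\varphi)=\max_{|k|\le m}b(\varphi+k)$. We read a negative value of $g_e$ as flow in the reverse direction.

**Lemma 6.3.** *There is a constant $m$ such that $|g_e(\varphi)|\le CB_m(\varphi)$ for all $e\notin F$ and almost all late $\varphi$.*

*Proof.* Let $m=5|V|\hat p$. For late $\varphi$, Lemma 5.2 applies to $[\varphi-m,\varphi+m]$ and gives some $d^*$. The *height* $h=\bar d-d^*$ is constant on the components of $(V,F)$ and zero on $K_t$.

Suppose that a copy of $e=vw\notin F$ in this range has $g_e\ne0$. Then $h_v-h_w=\rho_e[\bar d]\neq0$. If this is positive, then $y_e^*=\bar\nu_e$ and $g_e<0$. If it is negative, then $y_e^*=0$ and $g_e>0$. So outside $F$, the flow $g$ runs strictly uphill.

By (U1), inflow and outflow of a cell differ by $O(B_m(\varphi))$. Induction over increasing negative heights bounds the outflow of cells of negative height by $CB_m(\varphi)$. Induction over decreasing positive heights bounds the inflow of cells of positive height in the same way. Each of the fewer than $|V|$ steps widens the range of levels by at most $4\hat p$. Every uphill arc starts at negative height or ends at positive height, so the lemma follows. ∎

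**Lemma 6.4.** *There are constants $m'\ge m$ and $\eta'>0$ such that almost every late $\varphi$ with $B_{m'}(\varphi)\le\eta'$ satisfies*
$$(\bar\nu_e\rho_e^+-y_e^*\rho_e)(\varphi)=0\ \text{ for all }e,\qquad d_v(\varphi)=\bar d_v\ \text{ for all }v\in K_t.$$

*Proof.* For $e\notin F$, Lemma 6.3 gives $|g_e|<\bar\nu_e$ if $\eta'$ is small. So $y_e^*=0$ implies $\rho_e\le0$, and $y_e^*=\bar\nu_e$ implies $\rho_e\ge0$. This settles the non-free arcs.

Put $z=d-\bar d$, and let $\kappa>0$ be a lower bound on $y_e^*$ and $\bar\nu_e-y_e^*$ over $F$. A free arc has $\rho_e=z_{\rm tail}-z_{\rm head}$. If this is non-zero, then $g$ sends at least $\kappa$ along the arc towards the smaller value of $z$.

Let $M\ge2\hat p$ be a constant chosen below, and let $m'=M+\hat p+m$. By (U1) and Lemma 6.3, we can choose $\eta'$ in terms of $M$ so that the following holds:

$(*)$ For each node set in levels $|k|\le M$ without copies of $t$, the net flow of $g$ across its boundary on free arcs has absolute value less than $\kappa$.

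Apply $(*)$ to the maximizers of $z$ in a cell that meets level $0$. It shows that $z$ is constant on the cell, so its free arcs are tight.

Now let $U$ consist of the copies of nodes of $K_t$ with $z>0$ and level $|k|\le M$. At most $2\hat p$ arcs have exactly one end in this range. By $(*)$, at most $C$ free arcs within the range cross the boundary of $U$, where $C$ does not depend on $M$. Each node of $U$ is joined to a copy of $t$ by a free path that stays within $\hat p$ levels of the node. If the node has level $|k|\le M-\hat p$, this path contains one of those crossing arcs. Hence $|U|\le C'$, again independently of $M$.

Choose $M\ge(C'+2)\hat p$. On each side of level $0$ there are then $\hat p$ consecutive levels in the range that miss $U$. Consider the part of $U$ between these two blocks. All free arcs across its boundary lead to nodes with $z\le0$. If the part is non-empty, there is such an arc, contradicting $(*)$. Thus $z\le0$ on the copies of $K_t$ in levels $-\hat p,\dots,0$. Symmetrically $z\ge0$ there, which completes the proof. ∎

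*Proof of Theorem 6.2.* Call $\psi$ *quiet* if $B_{m'}(\psi)\le\eta'$. For $w\in K_t$, Lemma 6.4 gives $a_w=1$ at almost all late quiet times. Since $a_w$ is bounded, $|a_w-1|\le CB_{m'}^2$ at almost all late times.

The integrand in (2) equals $y_e\,\mathrm{KL}(a_e,1)+g_e(a_e-1)$. It is $O(B_{m'+\hat p}^2)$ for non-free arcs by Lemma 6.3, and for free arcs in $K_t$ by the previous paragraph. For all other free arcs, the two integration limits coincide by the choice of $\pi$.

By Corollary 4.4, the non-quiet times after $\varphi-\hat p$ have measure $O(1/\varphi)$. So for late $\varphi$ there is $\psi\in[\varphi,\varphi+1]$ such that Lemma 6.4 applies at every $\psi+\pi_v$. The first sum in (2) then vanishes at $\psi$. Also $\Gamma^\pi(\psi)\ge\Gamma(\psi+\hat p)$, by Lemma 4.1 and because both functions tend to $0$. Using (3), we find a constant $L''\ge\hat p+1$ with
$$\Gamma(\varphi+L'')\le\Gamma^\pi(\psi)\le C\int_{\varphi-L''}^{\varphi+L''}H=C\big(\Gamma(\varphi-L'')-\Gamma(\varphi+L'')\big).$$

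Hence $\Gamma$ shrinks by the factor $C/(C+1)$ over every late interval of length $2L''$. Corollary 4.4 and Cauchy–Schwarz on unit intervals give $\int_\varphi^\infty b\le Ce^{-c\varphi}$. This bounds the integral in the theorem. So $q(\varphi)-\varphi\mu$ converges, and $d(\varphi)$ converges to some $d^\infty\in D^*$ by Lemma 4.3. The limit of $q(\varphi)-\varphi\mu$ is $q^{d^\infty}\in Q^*$. ∎

With resonance, Theorem 5.1 is best possible. The following is proved in Appendix B.

**Theorem 6.5.** *There is an acyclic instance with $u_0<\nu_C$ and five tolled arcs, together with constants $c,T_0>0$, such that:*

1. *For every integer $n\ge1$, some equilibrium has $\operatorname{dist}(q(T_0+12n),Q^*)\ge c/n$.*
2. *For every positive function $h(\varphi)=o(1/\varphi)$, some equilibrium has $\limsup_{\varphi\to\infty}\operatorname{dist}(q(\varphi),Q^*)/h(\varphi)=\infty$.*

## 7 Conclusion

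For integer tolls, the worst-case rate at which equilibria approach the set of steady states is $1/\varphi$. For non-resonant instances, convergence is exponential. Several quantitative questions remain.

- Theorem 5.1 bounds the distance to $Q^*$ and the variation over a unit interval. What is the sharp bound on the remaining displacement along $Q^*$ in a resonant instance?
- Our constants come from error bounds for linear systems and are not explicit. Can they be made pseudopolynomial, as in [CCO22]?
- The maximum principle uses that the tolls are commensurable. Does the rate $1/\varphi$ hold for arbitrary real tolls?

## References

- [CCL15] R. Cominetti, J. Correa, O. Larré. Dynamic equilibria in fluid queueing networks. *Oper. Res.* 63 (2015), 21–34.
- [CCO22] R. Cominetti, J. Correa, N. Olver. Long-term behavior of dynamic equilibria in fluid queuing networks. *Oper. Res.* 70 (2022), 516–526. arXiv:2112.10412.
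- [FF58] L. R. Ford, D. R. Fulkerson. Constructing maximal dynamic flows from static flows. *Oper. Res.* 6 (1958), 419–433.
- [GRV26] L. Graf, L. Ritter, L. Vargas Koch. Long-term behavior of Nash flows over time with tolls. arXiv:2611.36526, 2026.
- [GT56] A. J. Goldman, A. W. Tucker. Theory of linear programming. In *Linear Inequalities and Related Systems*, Princeton, 1956.
- [Hof52] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49 (1952), 263–265.
- [KS11] R. Koch, M. Skutella. Nash equilibria and the price of anarchy for flows over time. *Theory Comput. Syst.* 49 (2011), 71–97.
- [OSV26] N. Olver, L. Sering, L. Vargas Koch. Continuity, uniqueness, and long-term behavior of Nash flows over time. *Oper. Res.* 74 (2026), 1748–1769.
- [RSV26] S. Rosner, M. Schröder, L. Vargas Koch. Nash flows over time with tolls. In *Web and Internet Economics*, Springer, 2026, 236–253. Numbering as in arXiv:2510.13518.
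- [Vic69] W. S. Vickrey. Congestion theory and transport investment. *Amer. Econ. Rev.* 59 (1969), 251–260.

## Appendix A: Proof of Lemma 3.2

Define $F_e^+(r_v(\varphi))=x_e(\varphi)=F_e^-(r_w(\varphi-p_e))$. Then (E4) is flow conservation, and (E3) gives $0\le f_e^-\le\nu_e$. The queue volume is
$$Z_e(r_v(\varphi))=F_e^-(r_w(\varphi-p_e))-F_e^-(r_v(\varphi)+\tau_e).$$

Let $J$ be a maximal open interval on which $\sigma_e\ne0$. The increasing bijections $r_w(\cdot-p_e)$ and $r_v+\tau_e$ agree at its finite endpoints, so they map $J$ onto the same interval. On that interval, $f_e^-=\nu_e$ if $\sigma_e>0$ on $J$, and $f_e^-=0$ otherwise. It follows that $Z_e\circ r_v=\nu_e\sigma_e^+$ and that non-empty queues discharge at capacity.

Almost everywhere on $\{Z_e=0\}$ we have $Z_e'=0$, so $f_e^+(\xi)=f_e^-(\xi+\tau_e)\le\nu_e$. The network is empty in the distant past and receives nothing before time $0$. Thus the flow is feasible.

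Finally, $T_e(r_v(\varphi))\ge r_w(\varphi-p_e)$, with equality exactly when $\sigma_e(\varphi)\ge0$. Applying this along arbitrary paths gives $\tilde c_v(r_v(\varphi))\ge\varphi$, and an active path gives equality. Hence $\tilde c_v=r_v^{-1}$. By (E3), flow enters only arcs with $\sigma_e\geq0$, so it is an equilibrium. ∎

## Appendix B: Proof of Theorem 6.5

Call weights $w_1,w_2,\ldots\ge0$ *admissible* if $\sum_kw_k=\frac14$ and $\sum_kkw_k\le\frac12$. We construct one instance that has an equilibrium for every admissible sequence. We first let flow enter at several nodes. An external inflow of rate $\iota$ at a node $v$ adds $\iota\,r_v'$ to the derivative of the right side of (E4). In B.3 we generate these inflows from a single source.

### B.1 The main network and its labels

Let $U=1000$ and $\varepsilon=10^{-5}$, and put
$$(\bar q_1,\dots,\bar q_5)=\big(0,\ \varepsilon,\ \varepsilon,\ \varepsilon,\ \tfrac{1-3\varepsilon}6\big).$$
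The nodes are $v_0=t,v_1,\dots,v_5$ and $o_1,\dots,o_4$. There are three kinds of arcs.

- Untolled *chain arcs* $e_i=v_iv_{i-1}$ have transit time $2$ and capacities $(\nu_1,\dots,\nu_5)=(10,8,7,6,5)\,U$.
- The *bypass* $e_6=v_5v_1$ has toll $6$, transit time $2+\sum_i\bar q_i$ and capacity $10U$.
- From each $o_i$ to $v_i$ there are two arcs of capacity $10U$. The *fast* arc has $(\tau,p)=(1,12)$ and the *slow* arc has $(\tau,p)=(13,0)$.

Period $n$ is the interval $[12n,12n+12)$ of sink times. It consists of unit *slots* $j=0,\dots,11$. The oscillation has the following slope pattern.

| slot $j$ | 0–2 | 3–5 | 6 | 7 | 8 | 9 | 10 | 11 | positive slots | negative slots |
|---|---|---|---|---|---|---|---|---|---|---|
| $\varsigma_j$ | −1 | 1 | −1 | −1 | −1 | 1 | 1 | 1 | | |
| $\beta_1(j)$ | 0 | 1/3 | 0 | 0 | **−1** | 0 | 0 | 0 | 3–8 | none |
| $\beta_2(j)$ | 0 | 1/3 | 0 | **−1** | −1 | **1** | 0 | 0 | 3–7 | 8–9 |
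| $\beta_3(j)$ | 0 | 1/3 | **−1** | −1 | −1 | 1 | **1** | 0 | 3–6 | 7–10 |
| $\beta_4(j)$ | 0 | 0 | −1 | −1 | −1 | 1 | 1 | **1** | none | 6–11 |

Each $\beta_i$ sums to zero over the twelve slots. The last two columns record the sign of its running integral. In the remaining, *neutral* slots, this integral is zero. Bold entries mark the *closing* slots, at whose ends it returns to zero.

Starting from the left end of slot $j$, place consecutive *pieces* $k=1,2,\dots$ of length $w_k(k+\varsigma_j\varepsilon)$. Their total length is less than $1$. Let $\zeta_i^k$ be the continuous $12$-periodic function that vanishes at $0$, has slope
$$\beta_i(j)\,\frac{\varepsilon}{k+\varsigma_j\varepsilon}$$
on piece $k$ of each slot $j$, and has slope $0$ elsewhere. It changes by $\varepsilon w_k\beta_i(j)$ in slot $j$.

For $i=1,\dots,4$, put $z_i=0$ on $(-\infty,0]$ and
$$z_i=\sum_{k>n}\zeta_i^k\qquad\text{on period }n\ge0 .$$
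Thus the $k$-th oscillation lasts for $k$ periods. Also put $z_0=0$ and $z_5(\varphi)=z_1(\varphi-6)$. With $\chi(\varphi)=\min\{1,(\varphi+1)^+\}$, define
$$r_{v_i}(\varphi)=\varphi-2i-(\bar q_1+\dots+\bar q_i)\chi(\varphi)-z_i(\varphi),$$
$$r_{o_i}(\varphi+12)=\max\{r_{v_i}(\varphi)-1,\ r_{v_i}(\varphi+12)-13\}.$$
Write $a_i=r_{v_i}'$. The labels satisfy (E1), uniformly in the weights.

The table gives $z_1\ge0$, $z_4\le0$, and $z_i-z_{i-1}\ge-\varepsilon/4$ for $i=2,3,4$. Hence
$$\sigma_{e_i}=\bar q_i\chi+z_i-z_{i-1}\ge0\qquad(i=1,\dots,5),\tag{5}$$
with equality for $\varphi\le-1$. On the bypass, $\sigma_{e_6}\le0$, with equality for $\varphi\ge0$. Both arcs leaving $o_i$ have $\sigma\le0$, and at least one has equality. So (E2) holds.

### B.2 The flows

For $\varphi>-1$, saturate the chain by setting $x_{e_i}'=\nu_ia_{i-1}$. Node $v_5$ receives external inflow $6U$ from sink time $-1$ on. The bypass is unused before sink time $0$. Afterwards it has $x_{e_6}'=6Ua_5-5Ua_4\in(0,2U)$. Since $6a_5=5a_4$ on $(-1,0)$, flow is conserved at $v_5$.

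Node $o_i$ receives external inflow $1$ from sink time $12$ on. For $\varphi\ge0$, its arcs carry
$$x_{\rm fast}'(\varphi+12)=\alpha_i(\varphi)a_i(\varphi),\qquad x_{\rm slow}'(\varphi+12)=(1-\alpha_i(\varphi))a_i(\varphi+12).$$
The function $\alpha_i$ is defined below on $[-12,\infty)$.

For $i\le4$, node $v_i$ receives external inflow $U-\alpha_i(\varphi-12)$ during period $0$, and $U-1$ afterwards. Together with the arcs from $o_i$, this contributes $(U+\alpha_i(\varphi)-\alpha_i(\varphi-12))\,a_i(\varphi)$ for all $\varphi\geq0$. Conservation at $v_i$ for $\varphi\ge0$ is therefore equivalent to
$$\alpha_i(\varphi)-\alpha_i(\varphi-12)=\frac1{1-z_i'(\varphi)}\cdot\begin{cases}\nu_i\,(z_i'(\varphi)-z_{i-1}'(\varphi))&i=2,3,4,\\ 15U\,\big(z_1'(\varphi)-\frac13z_4'(\varphi+6)\big)&i=1.\end{cases}\tag{6}$$

Let $N_1=15U$ and $\kappa_1(j)=\beta_1(j)-\frac13\beta_4(j+6)$, with slots taken modulo $12$. For $i=2,3,4$, let $N_i=\nu_i$ and $\kappa_i=\beta_i-\beta_{i-1}$. Note that $\varepsilon N_i\le0.15$. The table shows:

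- in closing slots, $\kappa_i(j)=\beta_i(j)=\varsigma_j$;
- in all other positive or negative slots, $\kappa_i(j)=0$;
- in neutral slots, $|\kappa_i(j)|\le\frac13$.

Moreover, $\varsigma_{j+6}=\varsigma_j$, and $\beta_4$ vanishes in slots 0–5. So on piece $k$ of slot $j$ in a period $n<k$, the right side of (6) equals
$$\frac{\varepsilon N_i\kappa_i(j)}{k+(\varsigma_j-\beta_i(j))\varepsilon}.\tag{7}$$
Everywhere else it is zero.

On slot $j$ of period $-1$, set
$$\alpha_i=\begin{cases}-\varepsilon N_i\kappa_i(j)&\text{if the slot is positive},\\1-\varepsilon N_i\kappa_i(j)&\text{if it is negative},\\ 1/2&\text{if it is neutral}.\end{cases}$$
Extend $\alpha_i$ by (6). In a closing slot, (7) is exactly $\varepsilon N_i\kappa_i(j)/k$. On piece $k$, the value of $\alpha_i$ therefore moves monotonically to $0$ in a positive slot, or to $1$ in a negative slot. It arrives in period $k-1$ and stays there. In the other positive and negative slots, it is constantly $0$ and $1$, respectively. In neutral slots, its total change is less than $0.1$. Hence $0\le\alpha_i\le1$.

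It remains to check the route choice at $o_i$. In period $n\ge0$, we have $z_i(\varphi)-z_i(\varphi+12)=\zeta_i^{n+1}(\varphi)$. At sink time $\varphi+12$, the fast arc has $\sigma<0$ exactly when this number is positive. The slow arc has $\sigma<0$ exactly when it is negative. So we need
$$\zeta_i^{n+1}(\varphi)>0\implies\alpha_i(\varphi)=0,\qquad\zeta_i^{n+1}(\varphi)<0\implies\alpha_i(\varphi)=1 .$$
This is clear outside closing slots. In a closing slot, $\zeta_i^{n+1}$ is non-zero only on pieces $k\le n+1$, where $\alpha_i$ has already reached its final value. Thus (E3) holds on these arcs. Every used arc attains the maximum defining $r_{o_i}$, so $x_{\rm fast}'+x_{\rm slow}'=r_{o_i}'$ almost everywhere after sink time $12$. This is conservation at $o_i$.

Finally, consider negative times. On $(-1,0)$, give $v_1$ the external inflow $U$. For $i=2,3,4$, give $v_i$ the external inflow $U+\nu_i\varepsilon/(1-(i-1)\varepsilon)$. The bypass delivers flow to $v_1$ at rate $U$ during $(-6,0)$, so conservation holds on $(-1,0)$. Before sink time $-1$, we allow any external inflows of at most $U$ at $v_1,\dots,v_4$ that vanish in the distant past. They pass down the chain below capacity, consistently with (5).

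### B.3 A single source with constant inflow

Since $\sum_kw_k$ is fixed, all labels at sink times $\varphi\le0$ and $\varphi\in\{1,\dots,12\}$ are independent of the weights. So from real time $r_{v_i}(-1)$ on, the required inflow at $v_i$ ($i\le4$) is a fixed step function with values in $[U-1,U+1]$. Regard its previous value as $U$. It then has at most $14$ jumps, all within an interval of length $13$.

**Downward jumps.** We use [CCO22, Example 1]. For any $u,\tau>0$, this is an acyclic untolled network with four arcs and constant inflow $u$. Its equilibrium reaches a steady state and has outflow
$$\tfrac u3\ \text{ on }[0,\tfrac{3\tau}2),\qquad\tfrac{2u}3\ \text{ on }[\tfrac{3\tau}2,\tfrac{9\tau}5),\qquad\tfrac{13u}{12}\ \text{ on }[\tfrac{9\tau}5,3\tau),\qquad u\ \text{ afterwards}.$$
Shifting the clocks at its middle node and its sink makes all transit times positive.

For each downward jump of size $\Delta$ at $v_i$, attach a copy with sink $v_i$, $u=12\Delta$ and $\tau=15$. Start its inflow so that its final drop occurs at the jump. Its highest outflow lasts for $18$ time units, so it begins before $r_{v_i}(-1)$. For each upward jump, start a constant inflow at $v_i$ at that time. Also start a constant inflow at time $r_{v_i}(-1)$ with rate
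$$U-13\sum\Delta\ \ge\ U-13\cdot28\ >\ 0 .$$
These inflows add up to the required step function, and to at most $U$ before it begins.

By Proposition 3.1, the labels and cumulative flows of each copy satisfy (E1)–(E4), with the start of its inflow translated. Compose them with $r_{v_i}$. The copy has no tolls, so the conditions continue to hold in the combined network.

**The source.** We are left with finitely many constant inflows. Inflow $l$ has rate $u_l$ and enters a node $n_l$ from real time $\xi_l=r_{n_l}(\varphi_l)$ on. Each $\varphi_l$ is negative or belongs to $\{0,\dots,12\}$. So these data, and all labels at the times $\varphi_l$, are independent of the weights. Translate real time and sink time by a common constant $T_1\geq 0$ so that all $\xi_l\ge1$. Define
$$x_l(\varphi)=u_l\,(r_{n_l}(\varphi)-\xi_l)^+,\qquad R=\frac1{u_0}\sum_lx_l .$$
Choose $u_0$ so large that, for all admissible weights, $R(\varphi_l)<1$ for every $l$ and $R'\le\frac12\min\{1,\min_lr_{n_l}'\}$.

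Add a source $s$ and untolled arcs $sn_l$ with capacity $u_l$, transit time $\tau_l=\xi_l-R(\varphi_l)>0$ and cumulative flow $x_l$. Let $\varphi_0=\min_l\varphi_l$. Choose $\Theta$ larger than $\varphi_0$ and than all values $\varphi-r_{n_l}(\varphi)+\tau_l$, which are bounded uniformly in $\varphi$ and the weights. Add an untolled arc $st$ with capacity $2u_0$, transit time $\Theta$ and cumulative flow $u_0(\varphi-\Theta-R(\varphi))^+$. Set
$$r_s(\varphi)=\begin{cases}\max\{R(\varphi),\,\varphi-\Theta\}&\varphi\ge\varphi_0,\\ \max_l\,(r_{n_l}(\varphi)-\tau_l)&\varphi\le\varphi_0.\end{cases}$$

The function $r_{n_l}-\tau_l-R$ is strictly increasing and vanishes at $\varphi_l$. Hence both formulas give $r_s(\varphi_0)=0$. For $\varphi\ge\varphi_0$, the value $\sigma_{sn_l}(\varphi)$ has the sign of $\varphi-\varphi_l$. Before $\varphi_0$, all these values are at most $0$, and one equals $0$. Also $\sigma_{st}\le0$, with equality whenever $st$ is used. So (E1)–(E4) hold at $s$ and on its arcs.

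The instance does not depend on the weights. It is acyclic, has five tolled arcs, and satisfies $\nu_C\ge2u_0$. By Lemma 3.2, each admissible sequence yields an equilibrium of it.

### B.4 The distance to $Q^*$

Consider the static flow that saturates the chain and the arcs $sn_l$, sends $U$ along the bypass and $1$ along each slow arc, uses the steady-state flow in each attached copy, and sends the remainder along $st$. It is feasible for (P). It is also complementary to $\lim_{\varphi\to\infty}d(\varphi)$, because all $z_i$ tend to $0$. So it is optimal.

Every $d\in D^*$ therefore has $\rho_{e_i}[d]\ge0$ on the chain and $\rho_{e_6}[d]=0$. Consequently,
$$\sum_{i=2}^5q_{e_i}^*=\sum_{i=2}^5\bar q_i\qquad\text{for all }q^*\in Q^* .$$

By (5), for $\varphi\geq0$ the corresponding sum in our equilibrium at sink time $T_1+\varphi$ differs from this by $z_1(\varphi-6)-z_1(\varphi)$. We have $z_1(12n)=0$ and $z_1(12n+6)=\varepsilon\sum_{k>n}w_k$. With $T_0=T_1+6$, it follows that
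$$\operatorname{dist}(q(T_0+12n),Q^*)\ge\frac\varepsilon4\sum_{k>n}w_k\qquad\text{for all }n\ge0 .$$

For part 1, take $w_{n+1}=1/(4(n+1))$ and put the remaining weight on $w_1$.

For part 2, choose $1\le n_1<n_2<\cdots$ with $(n_l+1)\,h(T_0+12n_l)\le4^{-l}$. Take $w_{n_l+1}=2^{-l}/(4(n_l+1))$, and again put the remaining weight on $w_1$. These weights are admissible. At time $T_0+12n_l$, the ratio of the distance to $h$ is at least $\varepsilon2^l/16$, which tends to infinity. ∎
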